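\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\def\dg{{\rm diag}}
\def\ovl{\overline}
\def\C{\mathcal{C}}
\def\Z{\mathbb{Z}}

\title{Tight MIQP and MILP Reformulations for Semi-Continuous Quadratic Programming at Every Node: Inscribed-Cone Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex quadratic programs with semi-continuous variables and arbitrary linear constraints. Wu, Sun, Li and Zheng showed that a linearly constrained convex reformulation can attain the best perspective bound at the root of the branch-and-bound tree. For rational data, we construct an equivalent linearly constrained convex reformulation of polynomial size whose bound is at least the perspective bound at all $3^n$ nodes. It has no new integer variables and no approximation error. The perspective bound can be replaced by the stronger bounds of rational rank-one, block and lift-and-project convexifications. If the parameters are rational and only the optimal value for each binary vector must be preserved, the reformulation can even be made linear. Our tool is a polyhedral cone that lies inside the three-dimensional second-order cone, contains all its integer points with $k$-bit entries, and has an extended formulation of size $O(k\log k)$. This size is optimal up to the logarithm. We also show that dominating the perspective objectives of all diagonal decompositions at once can require size $2^{\Omega(\sqrt n)}$.
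\end{abstract}

\section{Introduction}

The subject of this paper is the mixed-integer quadratic program (MIQP)
\begin{align*}
({\rm P})\quad\min\ & f(x,y)=x^TQx+c^Tx+h^Ty\\
{\rm s.t.}\ & Ax+By\le d,\\
& a_iy_i\le x_i\le b_iy_i,\quad y_i\in\{0,1\},\quad i=1,\ldots,n.
\end{align*}
Here $Q\succeq0$, the matrices $A$ and $B$ have $m$ rows, and $a_i<b_i$. The data are rational and the feasible set $S$ is nonempty.

Each $x_i$ is \emph{semi-continuous}: it is zero or lies in $[a_i,b_i]$. Such variables model buy-in thresholds in portfolio selection and minimum output levels in production planning. Together with a cardinality constraint, they model subset selection in regression. The problem is NP-hard \cite{B96}.

Branch-and-bound needs relaxations that are tight and easy to re-solve. The perspective reformulation is tight, but it requires conic constraints or infinitely many cuts. The main theorem of Wu, Sun, Li and Zheng \cite{WSLZ} states that a linearly constrained convex MIQP can attain the best perspective bound at the root. They observe that their relaxation is generally looser at the other nodes. We show that linear constraints force neither this loss nor a ceiling at the perspective bound.
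\begin{itemize}
\item For every perspective reformulation, including the best one, a single equivalent linearly constrained convex MIQP of polynomial size is at least as tight at \emph{every node} (Theorem \ref{main}(a)).
\item For rational parameters, the same bounds are attained by a polynomial-size mixed-integer \emph{linear} program (MILP) that solves (P) exactly (Theorem \ref{main}(b)).
\item Both results extend to stronger convexifications (Corollary \ref{decomp}). The bound can be made \emph{strictly larger} than the perspective bound at every node whose perspective solution is unique and fractional (Theorem \ref{strict}).
\end{itemize}
The price is a polynomial number of additional continuous variables, which depends on the bit length of the data.

We review earlier reformulations in \S2 and develop the inscribed-cone approach in \S3. In \S4 we combine it with stronger convexifications. Two limits on further improvement are proved in \S5, and \S6 lists open questions.

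\emph{Notation:} We write $e$ for the vector of ones and $[\alpha,\beta,\delta]$ for the matrix $\left(\begin{smallmatrix}\alpha&\beta\\ \beta&\delta\end{smallmatrix}\right)$. Absolute values of vectors are taken entrywise. A bar, as in $\ovl S$ or $(\ovl{\rm R})$, means that $y\in\{0,1\}^n$ is relaxed to $y\in[0,1]^n$. A \emph{node} $N$ is a face of $[0,1]^n$, obtained by fixing some coordinates to $0$ or $1$. The optimal value of a problem is $v(\cdot)$, and $v_N(\cdot)$ is its value under the extra constraint $y\in N$. Infeasible problems have value $+\infty$.

\section{Literature review and related work}

Call $\rho\in\mathbb R^n$ \emph{admissible} if $\rho\ge0$ and $Q-\dg(\rho)\succeq0$. The perspective reformulation $({\rm PR}(\rho))$ of Frangioni and Gentile \cite{FG06,FG07} minimizes
\[
f_\rho(x,y)=x^T(Q-\dg(\rho))x+c^Tx+h^Ty+\sum_i\rho_i\,x_i^2/y_i
\]
over $S$, with $0/0=0$. Its conic form \cite{AAG,GL} replaces $x_i^2/y_i$ by a variable $\phi_i$ with $[y_i,x_i,\phi_i]\succeq0$. A vector $\rho^*$ that maximizes the root bound is found by semidefinite programming \cite{ZSL}.

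The lift-and-convexification reformulation $({\rm P}(u,v))$ minimizes
\[
f_{u,v}(x,y)=f(x,y)+\sum_i(y_i-1)(u_ix_i+v_iy_i)
\]
over $S$. Let $(u^*,v^*)$ maximize its root bound subject to convexity of $f_{u,v}$. The result that we strengthen is the following.

\begin{thm}[{\cite[Theorem 6]{WSLZ}}]\label{old}
$v(\ovl{\rm P}(u^*,v^*))=v(\ovl{\rm PR}(\rho^*))$.
\end{thm}

One branching can destroy this equality, whatever $(u,v)$ is.

\begin{exam}\label{ex}
Let $n\ge3$. Minimize $\sum_{i<n}x_i^2$ subject to
\[
\sum_{i<n}y_i\le1,\qquad \sum_{i<n}x_i=2y_n-1,\qquad -y\le x\le y.
\]
The optimal value is $1$. Every admissible $\rho$ has root bound $0$, attained at $x=0$, $y_n=1/2$. So we may take $\rho^*=(1,\ldots,1,0)$. By the Cauchy--Schwarz inequality, its bound is $1$ at both children $y_n=0$ and $y_n=1$.

Now take the two points with $y_i=1/(n-1)$ and $x_i=\pm1/(n-1)$ for all $i<n$, $x_n=0$ and $y_n=(1\pm1)/2$. Convexity of $f_{u,v}$ forces $v\ge0$, so the mean of $f_{u,v}$ at these points is at most $1/(n-1)$. Thus $({\rm P}(u,v))$ has bound at most $1/(n-1)$ at one of the children.
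\end{exam}

Other linearly constrained reformulations have related restrictions. The projected perspective reformulation \cite{FGGP} needs $B=0$. Its approximated versions \cite{FFG16,FFG17} allow linking constraints, and the later one recovers the perspective bound at the root. Wei et al.\ \cite{WAGK} give a compact MILP for problems whose side constraints involve only the indicators, and they describe its relaxation as weak. Bounds beyond the perspective bound come from rank-one convexification \cite{AG}, from small blocks \cite{FGH,HGA}, and from lift-and-project \cite{CS,SM}. These use nonlinear constraints.

Ben-Tal and Nemirovski \cite{BN} approximate the three-dimensional second-order cone within $\epsilon$ by $O(\log(1/\epsilon))$ linear constraints. Their construction is used in branch-and-bound in \cite{VAN}, and Kocuk \cite{K} gives rational versions. It already yields conic bounds at all nodes up to an error. However, an outer approximation can underestimate the optimal value, and an inner one can overestimate it. Our task is to remove the error.

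We use the folding idea of \cite{BN}, which Kaibel and Pashkovich \cite{KP} developed into reflection relations. The closest construction is that of Bogomolov et al.\ \cite{BFMP}. They describe the convex hull of $K$ points of a parabola with equally spaced abscissas by $O(\log K)$ inequalities. We need all fractions with denominator at most $H$. A grid containing these has at least ${\rm lcm}(1,\ldots,H)=2^{\Theta(H)}$ points per unit interval, so that construction has size $\Omega(H)$. Ours has size $O(\log H\log\log H)$.

\section{Inscribed-cone approach}

For each fixed $y$, problem (P) has a rational minimizer of bounded bit length. We therefore look for a small polyhedral cone that lies inside the semidefinite cone and contains all its rational points of that length.

We begin with a form of Euclid's algorithm whose steps do not depend on the input. The recursion follows the pattern of the half-gcd algorithm \cite{S71}.

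\begin{lem}\label{euclid}
Let $k$ be a power of two and $\nu=k\log_2k+5k$. There are nonsingular rational $2\times2$ matrices $M_1,\ldots,M_\nu$, with entries of $O(k)$ bits, that have the following property. For every $\xi^0\in\Z^2$ with $\|\xi^0\|_\infty<2^k$, the iteration $\xi^t=|M_t\xi^{t-1}|$ ends with $\xi^\nu_2=0$.
\end{lem}

\begin{proof}
By applying $M$ we mean the map $\xi\mapsto|M\xi|$. Sequences are applied from left to right. Put
\[
J=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad D_j=\begin{pmatrix}1&-2^j\\0&1\end{pmatrix}.
\]
The sequence $(J,J/2)$ sorts: it sends $(p,q)$ to $(\max\{|p|,|q|\},\min\{|p|,|q|\})$.

Let $\mathcal E_s=(D_{s-1},\ldots,D_0,J,J/2)$, and apply it to integers $p\ge q\ge0$. If $p\le2^sq$, then by induction the first entry lies in $[0,2^jq]$ after $D_j$. If $p>2^sq$, then the matrices $D_j$ turn the first entry into $p-(2^s-1)q\in(q,p]$. Hence the output consists of integers $p'\ge q'\ge0$ with
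\begin{equation}\label{mono}
p'\le p,\qquad q'\le q,\qquad\text{and}\qquad p'=q\ \text{ if } p\le2^sq.
\end{equation}

Define $\mathcal W_1=\mathcal E_1$ and $\mathcal W_{2s}=(\mathcal W_s,\mathcal E_{2s},\mathcal W_s)$. We claim that $\mathcal W_s$, applied to integers $p\ge q\ge0$, returns a second entry of at most $p/2^s$. For $s=1$ this entry is $\min\{p-q,q\}\le p/2$.

For $\mathcal W_{2s}$, let $(p_1,q_1)$ be the output of the first $\mathcal W_s$. Then $p_1\le p$ and $q_1\le p/2^s$. If $q_1\le p/2^{2s}$, the claim follows because the second entry never increases from one block $\mathcal E$ to the next. Otherwise $p_1<2^{2s}q_1$. By (\ref{mono}), $\mathcal E_{2s}$ then returns the first entry $q_1$, and the second $\mathcal W_s$ returns a second entry of at most $q_1/2^s\le p/2^{2s}$. This proves the claim.

The length of $\mathcal W_s$ satisfies $L_1=3$ and $L_{2s}=2L_s+2s+2$, so $L_s=s\log_2s+5s-2$. The sequence $(J,J/2,\mathcal W_k)$ has length $\nu$. Its final second entry is a nonnegative integer less than $1$.
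\end{proof}

The next lemma is classical in the reduction theory of binary quadratic forms.

\begin{lem}\label{forms}
Every integral matrix $X=[\alpha,\beta,\delta]\succeq0$ is a finite sum of matrices $\xi\xi^T$ with $\xi\in\Z^2$.
\end{lem}

\begin{proof}
We use induction on the trace. After exchanging coordinates and changing a sign, we may assume $\alpha\le\delta$ and $\beta\ge0$. If $\beta\le\alpha$, then
\[
X=\beta[1,1,1]+(\alpha-\beta)[1,0,0]+(\delta-\beta)[0,0,1].
\]
Otherwise let $V=\left(\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\right)$. The matrix $VXV^T=[\alpha,\beta-\alpha,\alpha-2\beta+\delta]$ is integral and positive semidefinite, and it has smaller trace. Decompose it and multiply each vector by the integral matrix $V^{-1}$.
\end{proof}

Let $\C_k$ be the set of symmetric $2\times2$ matrices $X^0$ for which there are symmetric matrices $X^t,Z^t$ satisfying the linear system
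\begin{equation}\label{cone}
\begin{aligned}
&Z^t=M_tX^{t-1}M_t^T,&&t=1,\ldots,\nu,\\
&X^t_{11}=Z^t_{11},\quad X^t_{22}=Z^t_{22},\quad -X^t_{12}\le Z^t_{12}\le X^t_{12},&&t=1,\ldots,\nu,\\
&X^\nu_{11}\ge0,\quad X^\nu_{12}=X^\nu_{22}=0.
\end{aligned}
\end{equation}
If $k\ge2$ is not a power of two, we first round it up to one. Thus $\C_k$ is a polyhedral cone described by $O(k\log k)$ variables and constraints.

\begin{thm}\label{inscribed}
\begin{description}
\item[(a)] Every matrix in $\C_k$ is positive semidefinite.
\item[(b)] $\C_k$ contains every integral positive semidefinite matrix whose diagonal entries are less than $4^k$.
\item[(c)] Any polyhedron whose projection has properties {\rm(a)} and {\rm(b)} needs at least $k$ inequalities.
\end{description}
\end{thm}

\begin{proof}
(a) We have $X^\nu\succeq0$. If $X^t\succeq0$, then $Z^t\succeq0$, because $Z^t$ has the same diagonal and $|Z^t_{12}|\le X^t_{12}$. Since $M_t$ is nonsingular, $X^{t-1}\succeq0$.

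(b) In the decomposition of Lemma \ref{forms}, the bound on the diagonal gives $\|\xi\|_\infty<2^k$ for every term. Start Lemma \ref{euclid} at $\xi^0=\xi$. Then $X^t=\xi^t(\xi^t)^T$ solves (\ref{cone}), so $\xi\xi^T\in\C_k$. Finally, $\C_k$ is closed under addition.

(c) Intersect the polyhedron with $X_{11}=1$. For $t=0,\ldots,2^k-1$, the linear function $(-t,1)X(-t,1)^T$ is nonnegative on this section and vanishes exactly over $X=[1,t,t^2]$. This gives $2^k$ distinct nonempty faces. A polyhedron with $\mu$ inequalities has at most $2^\mu$ of them.
\end{proof}

We now determine how many bits (P) requires. Write its $m+2n$ inequalities as $\tilde Ax+\tilde By\le\tilde d$. After multiplying the objective and each row by positive integers, we may assume that $Q,c,\tilde A,\tilde B,\tilde d$ are integral. Let the integer $\Delta\ge2$ bound the absolute values of the entries of $2Q,c,\tilde A,\tilde B,\tilde d$. In particular, $\|x\|_\infty\le\Delta$ on $\ovl S$. Put
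\[
H=(2n\Delta)^{2n},\qquad \ell=\lceil\log_2H\rceil+1=O(n\log(n\Delta)).
\]
Call $x$ \emph{short} if there is an integer $1\le q\le H$ with $qx\in\Z^n$ and $\|qx\|_\infty\le H$. Call a binary $y$ \emph{feasible} if the slice $S_y=\{x:(x,y)\in S\}$ is nonempty. The following estimate is standard.

\begin{lem}\label{kkt}
For each feasible $y$, the function $f(\cdot,y)$ has a short minimizer $z$ over $S_y$. It has a multiplier $\eta\ge0$ with
\[
2Qz+c+\tilde A^T\eta=0,\qquad \eta^T(\tilde d-\tilde By-\tilde Az)=0,\qquad \|\eta\|_1\le nH.
\]
\end{lem}

\begin{proof}
The slice is a polytope, so a KKT pair exists. Let $I$ be the support of its multiplier. Consider the pairs $(z,\eta)$ with $z\in S_y$, $\eta\ge0$ and $2Qz+c+\tilde A^T\eta=0$ for which the rows in $I$ are tight and $\eta$ vanishes outside $I$. They are KKT pairs, and they form a nonempty polyhedron that contains no line. Take a vertex $(z,\eta)$.

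The rows of $\tilde A$ in the support of $\eta$ are linearly independent, since otherwise $\eta$ could be perturbed in two opposite directions. Hence $\eta$ has at most $n$ nonzero entries. These entries and $z$ solve a nonsingular integral system of order at most $2n$. Its coefficients are bounded by $\Delta$ and its right-hand sides by $(n+1)\Delta$. By Hadamard's inequality, every determinant in Cramer's rule has absolute value at most $(n+1)(\sqrt{2n}\,\Delta)^{2n}\le H$. So $z$ is short and $\|\eta\|_\infty\le H$.
\end{proof}

We also use symmetric Gaussian elimination. It writes a rational matrix $R\succeq0$, in polynomial time, as
\begin{equation}\label{ldl}
R=\sum_{j=1}^{{\rm rank}\,R}\gamma_jg_jg_j^T,\qquad 0<\gamma_j\in\mathbb Q,\quad g_j\in\Z^n.
\end{equation}
If $R$ is integral, the nonzero entries of $g_j$ can be taken to be minors of $R$, up to sign. For $R=Q$ this gives $\|g_j\|_1\le n\cdot n^{n/2}\Delta^n\le H$.

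A \emph{formulation} (R) minimizes a convex quadratic function $F(x,y,w)$ subject to $y\in\{0,1\}^n$ and convex constraints that imply $(x,y)\in\ovl S$. The variables $w$ are continuous. Let $f_{\rm R}(x,y)$ be the infimum of $F(x,y,w)$ over the $w$ allowed by $(\ovl{\rm R})$. We use two notions of equivalence.
\begin{itemize}
\item (R) is \emph{equivalent} to (P) if $f_{\rm R}=f$ on $S$ and the infimum is attained there. The reformulations of \cite{WSLZ} are equivalent in this sense.
\item (R) is \emph{value-equivalent} to (P) if $f_{\rm R}\ge f$ on $S$ and, for each feasible $y$, some feasible point $(x,y,w)$ has objective value $\min_{S_y}f(\cdot,y)$.
\end{itemize}
In either case, at every node, (R) and (P) have the same optimal value and each optimal solution of (R) projects to one of (P).

A \emph{conic reformulation} is an equivalent formulation of the form
\[
({\rm CR})\quad\min\{F(x,y,w):\ (x,y,w)\in\Pi,\ \ \Lambda_j(x,y,w)\succeq0\ (j\le r),\ \ y\in\{0,1\}^n\},
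\]
where $\Pi$ is a polyhedron and the $\Lambda_j$ are affine maps into the symmetric $2\times2$ matrices. Its coefficients may be irrational. We say that (CR) has \emph{precision} $k$ if each $(x,y)\in S$ with short $x$ has an optimal $w$ at which every $\Lambda_j$ is a positive multiple of an integral matrix with diagonal entries less than $4^k$. Multiplying by $q^2$ proves the following test.
\begin{quote}
$(*)$ Let $\kappa\ge0$ be an integer. Suppose that each $(x,y)\in S$ has an optimal $w$ at which every $\Lambda_j$ is either $0$ or $[1,g^Tx,(g^Tx)^2]$, with $g\in\Z^n$ and $\|g\|_1\le2^\kappa$. Then (CR) has precision $\ell+\kappa$.
\end{quote}

Let (CR) have precision $k$. The \emph{inscribed reformulation} (IR) replaces each constraint $\Lambda_j\succeq0$ by the system (\ref{cone}) for $\Lambda_j\in\C_k$. It is linearly constrained and has $O(rk\log k)$ additional variables and constraints.

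\begin{thm}\label{ir}
{\rm(IR)} is value-equivalent to {\rm(P)}, and $f_{\rm IR}\ge f_{\rm CR}$ on $\ovl S$. In particular, $v_N(\ovl{\rm IR})\ge v_N(\ovl{\rm CR})$ at every node $N$.
\end{thm}

\begin{proof}
By Theorem \ref{inscribed}(a), the feasible set in $(x,y,w)$ can only shrink. Hence $f_{\rm IR}\ge f_{\rm CR}$, and so $f_{\rm IR}\ge f$ on $S$. For a feasible $y$, take the short minimizer $z$ of Lemma \ref{kkt} and the $w$ from the definition of precision. By Theorem \ref{inscribed}(b), the point $(z,y,w)$ remains feasible. Its objective value is $f(z,y)$.
\end{proof}

Problem (IR) may overestimate $f$ at feasible points that are not short. To obtain full equivalence, we apply (IR) to a copy $z$ of $x$ and use the identity
\begin{equation}\label{taylor}
f(x,y)=f(z,y)+(x-z)^TQ(x-z)+(2Qz+c)^T(x-z).
\end{equation}
The last term is nonnegative when $z$ minimizes over the slice, but it is not convex. The inscribed cone lets us linearize it exactly.

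Write $Q=\sum_j\gamma_jg_jg_j^T$ as in (\ref{ldl}), and put $U=H^2$. Consider the following problem, in which $z,w,\eta,\zeta,\tau,\pi,\sigma,s$ are continuous:
\begin{align}
({\rm ER})\quad\min\ &F(z,y,w)+(x-z)^TQ(x-z)+s\nonumber\\
{\rm s.t.}\ &(x,y)\in\ovl S,\quad y\in\{0,1\}^n,\quad (z,y,w)\text{ is feasible for }(\ovl{\rm IR}),\nonumber\\
&\eta\ge0,\quad 2Qz+c+\tilde A^T\eta=0,\label{e1}\\
&|\zeta|\le Uy,\quad |\zeta-\tilde B^T\eta|\le U(e-y),\label{e2}\\
&2\gamma^T\tau+c^Tz+\tilde d^T\eta-e^T\zeta\le0,\label{e3}\\
&U[1,g_j^Tz,\tau_j]\pm[g_j^Tx,\pi_j,\sigma_j]\in\C_{2\ell}\quad\text{for all $j$ and both signs},\label{e4}\\
&s\ge0,\quad s\ge2\gamma^T(\pi-\tau)+c^T(x-z).\label{e5}
\end{align}
Constraint (\ref{e2}) is the usual linearization of a product with a binary variable. Problem (ER) is a linearly constrained convex MIQP with $O(m+n\ell\log\ell)$ more variables and constraints than (IR).

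\begin{thm}\label{er}
\begin{description}
\item[(a)] {\rm(ER)} is equivalent to {\rm(P)}.
\item[(b)] $v_N(\ovl{\rm ER})\ge v_N(\ovl{\rm CR})$ at every node $N$.
\end{description}
\end{thm}

\begin{proof}
(a) Take a feasible point of (ER) and put $t_j=g_j^Tz$. Since $y$ is binary, (\ref{e2}) gives $\zeta_i=y_i(\tilde B^T\eta)_i$. Since $z\in S_y$, (\ref{e1}) gives
\begin{equation}\label{gap}
0\le\eta^T(\tilde d-\tilde By-\tilde Az)=2\sum_j\gamma_jt_j^2+c^Tz+\tilde d^T\eta-e^T\zeta.
\end{equation}
Comparing with (\ref{e3}), we get $\sum_j\gamma_j(\tau_j-t_j^2)\le0$. The two matrices in (\ref{e4}) are positive semidefinite and sum to $2U[1,t_j,\tau_j]$, so $\tau_j\ge t_j^2$. Therefore $\tau_j=t_j^2$ for all $j$.

This sum now annihilates $(-t_j,1)^T$. Being positive semidefinite, both summands annihilate this vector, and so does their difference. The first row of the difference gives $\pi_j=t_j\,g_j^Tx$. Hence (\ref{e5}) implies
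\[
s\ge2\sum_j\gamma_j(g_j^Tz)\,g_j^T(x-z)+c^T(x-z)=(2Qz+c)^T(x-z).
\]
Also $F(z,y,w)\ge f(z,y)$. By (\ref{taylor}), the objective value is at least $f(x,y)$.

Conversely, let $(x,y)\in S$. Take $(z,\eta)$ from Lemma \ref{kkt} and $w$ as in the proof of Theorem \ref{ir}. With $t_j=g_j^Tz$, set
\[
\zeta_i=y_i(\tilde B^T\eta)_i,\quad \tau_j=t_j^2,\quad \pi_j=t_j\,g_j^Tx,\quad \sigma_j=t_j^2\,g_j^Tx,\quad s=(2Qz+c)^T(x-z).
\]
Constraint (\ref{e1}) holds by Lemma \ref{kkt}, and (\ref{e2}) holds because $\|\tilde B^T\eta\|_\infty\le n\Delta H\le U$. Complementarity and the identity in (\ref{gap}) give (\ref{e3}).

The matrices in (\ref{e4}) equal $(U\pm g_j^Tx)[1,t_j,t_j^2]$. The scalar factor is nonnegative because $|g_j^Tx|\le H\Delta\le U$. If $q$ is the denominator of the short vector $z$, then $q$ and $qt_j$ are integers of absolute value at most $H^2<2^{2\ell}$. So (\ref{e4}) follows from Theorem \ref{inscribed}(b).

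Finally, $s\ge0$ because $z$ minimizes over $S_y$ and $x\in S_y$. The second inequality in (\ref{e5}) holds with equality. By (\ref{taylor}), this feasible point has objective value $f(x,y)$.

(b) At any feasible point of $(\ovl{\rm ER})$, the last two terms of the objective are nonnegative, and $(z,y,w)$ is feasible for $(\ovl{\rm CR})$ with the same $y$.
\end{proof}

Applying these two theorems to the perspective reformulation gives the improvement of Theorem \ref{old}.

\begin{thm}\label{main}
Let $\rho$ be any admissible real vector, for instance $\rho^*$.
\begin{description}
\item[(a)] Problem {\rm(P)} has an equivalent linearly constrained convex MIQP {\rm(R)}, with the same binary variables and $O(m+n\ell\log\ell)$ variables and constraints, such that
\begin{equation}\label{all}
v_N(\ovl{\rm R})\ge v_N(\ovl{\rm PR}(\rho))\qquad\text{at every node }N.
\end{equation}
\item[(b)] If $\rho$ is rational, then {\rm(P)} also has a value-equivalent MILP, with the same binary variables, that satisfies {\rm(\ref{all})}.
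\end{description}
For rational $\rho$, both can be constructed in time polynomial in the encoding length of {\rm(P)} and $\rho$.
\end{thm}

\begin{proof}
(a) In the conic form of $({\rm PR}(\rho))$, the choice $\phi_i=x_i^2$ is optimal on $S$. Then $[y_i,x_i,\phi_i]$ is $0$ or $[1,x_i,x_i^2]$. By $(*)$ the precision is $\ell$, regardless of $\rho$. Apply Theorem \ref{er} with $r=n$.

(b) Decompose $Q-\dg(\rho)$ by (\ref{ldl}). Replace its quadratic form by $\sum_j\gamma_j\psi_j$, with $[1,g_j^Tx,\psi_j]\succeq0$. This conic reformulation has a linear objective and the same node bounds. By $(*)$ its precision is polynomial. Apply Theorem \ref{ir}.

All added constraints are explicit and have coefficients of polynomial bit length, which gives the last statement.
\end{proof}

\section{Combination of inscribed cones and stronger convexifications}

Theorems \ref{ir} and \ref{er} are not tied to the perspective function. Let $Q=R_0+R_1+\cdots+R_K$ with rational $R_t\succeq0$. A \emph{decomposition reformulation} keeps $x^TR_0x$ and strengthens each other term in one of two ways.
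\begin{itemize}
\item A rank-one term $\gamma(g^Tx)^2$ becomes $\gamma(g^Tx)^2/\min\{1,\sum_{i:g_i\ne0}y_i\}$, as in \cite{AG}.
\item A term supported on a block $I$ becomes its convex envelope over the semi-continuous constraints indexed by $I$, as in \cite{FGH,HGA} for $|I|=2$.
\end{itemize}
Blocks of size one give the perspective reformulation.

\begin{cor}\label{decomp}
Given a decomposition reformulation with blocks of size $O(\log n)$, one can construct in polynomial time an equivalent linearly constrained convex MIQP and a value-equivalent MILP that are at least as tight at every node.
\end{cor}

\begin{proof}
Treat $R_0$ as in Theorem \ref{main}(b). For a rank-one term, scale $g$ to be integral and use the cost $\gamma\phi$ with
\[
[\lambda,g^Tx,\phi]\succeq0,\qquad\lambda\le1,\qquad\lambda\le\sum_{i:g_i\ne0}y_i.
\]
On $S$, it is optimal to take $\phi=(g^Tx)^2$ and $\lambda$ as large as possible, so that $\lambda\in\{0,1\}$.

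For a block, apply (\ref{ldl}) to its $I\times I$ matrix. The disjunctive description \cite{CS} of the envelope has cost $\sum_{\sigma,j}\gamma_j\phi_j^\sigma$, where $\sigma$ ranges over $\{0,1\}^I$, and constraints
\begin{gather*}
(1,x_I,y_I)=\sum_\sigma(\lambda^\sigma,x^\sigma,\lambda^\sigma\sigma),\qquad\lambda^\sigma\ge0,\\
a_i\sigma_i\lambda^\sigma\le x_i^\sigma\le b_i\sigma_i\lambda^\sigma,\qquad[\lambda^\sigma,g_j^Tx^\sigma,\phi_j^\sigma]\succeq0.
\end{gather*}
On $S$, all the weight is on $\sigma=y_I$.

We obtain a conic reformulation of polynomial size with a linear objective, and $(*)$ applies with polynomial $\kappa$. Theorems \ref{ir} and \ref{er} finish the proof.
\end{proof}

One round of lift-and-project \cite{CS,SM} gives a strict improvement over the perspective bound.

\begin{thm}\label{strict}
Let $\rho$ be rational and admissible. One can construct in polynomial time an equivalent linearly constrained convex MIQP and a value-equivalent MILP whose bounds at every node $N$ are at least
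\begin{equation}\label{sb}
\max_{1\le i\le n}\ \min_{\sigma\in\{0,1\}}\ v_{N\cap\{y_i=\sigma\}}(\ovl{\rm PR}(\rho)).
\end{equation}
This number is at least $v_N(\ovl{\rm PR}(\rho))$. It is strictly larger if that relaxation is feasible and there is an $i$ such that $y_i$ is fractional in all its optimal solutions.
\end{thm}

\begin{proof}
Decompose $Q-\dg(\rho)$ by (\ref{ldl}). Minimize $\theta$ subject to a separate copy of the following system for each $i$, where $\sigma\in\{0,1\}$:
\begin{gather*}
(1,x,y)=\sum_\sigma(\lambda^\sigma,x^\sigma,y^\sigma),\qquad 0\le y^\sigma\le\lambda^\sigma e,\qquad y_i^\sigma=\sigma\lambda^\sigma,\\
\tilde Ax^\sigma+\tilde By^\sigma\le\lambda^\sigma\tilde d,\qquad[\lambda^\sigma,g_j^Tx^\sigma,\psi_j^\sigma]\succeq0,\qquad[y_l^\sigma,x_l^\sigma,\phi_l^\sigma]\succeq0\quad\text{for all }j,l,\\
\theta\ge c^Tx+h^Ty+\sum_\sigma(\gamma^T\psi^\sigma+\rho^T\phi^\sigma).
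\end{gather*}
If $\lambda^\sigma=0$, then $y^\sigma=0$ and $x^\sigma=0$. So the $i$th system expresses $(x,y)$ as a convex combination of at most two points of $\ovl S$ with binary $y_i$. It bounds $\theta$ below by the same combination of their values of $f_\rho$. If $y\in N$, the points with positive weight also lie over $N$, since $N$ is a face. Hence $\theta$ is at least (\ref{sb}).

By convexity, $\theta\ge f_\rho(x,y)$, and $f_\rho=f$ on $S$. Equality is attained on $S$ by putting all the weight on $\sigma=y_i$. Thus we have a conic reformulation to which $(*)$ applies with polynomial $\kappa$. Apply Theorems \ref{ir} and \ref{er}.

Each problem in (\ref{sb}) is a restriction of the relaxation at $N$. It is infeasible or attains its minimum, since $f_\rho$ is continuous on the compact set $\ovl S$. This proves the last two statements.
\end{proof}

In Example \ref{ex}, the formulations of Theorem \ref{strict} with $\rho=\rho^*$ have the exact root bound $1$. The bound of Theorem \ref{old} is $0$.

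\section{Limits of linearly constrained reformulations}

Theorem \ref{ir} gives pointwise domination and value-equivalence. Theorem \ref{er} gives domination at every node and full equivalence. The two stronger properties cannot be combined.

\begin{exam}
Minimize $x^2$ subject to $0\le x\le y$, $y\in\{0,1\}$. Let (R) be equivalent, with $f_{\rm R}(x,y)\ge x^2/y$ on $\ovl S$. For $y>0$, convexity gives $f_{\rm R}(x,y)\le yf(x/y,1)+(1-y)f(0,0)=x^2/y$, so equality holds. If (R) were linearly constrained, then $f_{\rm R}$ would be piecewise quadratic with finitely many polyhedral pieces \cite[11.32]{RW}. But $x^2/y$ is not quadratic on any open set.
\end{exam}

In Theorem \ref{main}, the vector $\rho$ is chosen once. One might hope to dominate $f_\rho$ for all $\rho$ together. We rule this out by a reduction to the unique-disjointness matrix, following the method of \cite{FMPTW,BFPS}. We use the following fact from \cite[proof of Theorem 1]{KW}. If a product set in $\{0,1\}^p\times\{0,1\}^p$ has no pair with $\alpha^T\beta=1$, then it has at most $2^p$ pairs with $\alpha^T\beta=0$.

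\begin{thm}\label{lower}
For every $p\ge2$ there is an instance of {\rm(P)}, with $n=p+3\binom p2$ and integer data of magnitude $O(p)$, that has the following property. Let {\rm(R)} be a value-equivalent linearly constrained convex MIQP with $f_{\rm R}\ge f_\rho$ on $\ovl S$ for all admissible $\rho$. Then $(\ovl{\rm R})$ has at least $1.5^p-1$ inequalities.
\end{thm}

\begin{proof}
The coordinates of $y$ are $y_i$ for $i\le p$ and $y_{ij},y'_{ij},y''_{ij}$ for $i<j\le p$. Let $Ey=0$ denote the equations
\[
y'_{ij}=y_i+y_j-y_{ij},\qquad y''_{ij}=y_i+y_j-2y_{ij}.
\]
Take the constraints $x=y$ and $Ey=0$, with $a=0$, $b=e$, $Q=I+E^TE$, $c=-e$ and $h=0$. Put $\omega(t)=t^2-t$. On $\ovl S$,
\[
f_\rho(x,y)=\sum_{l=1}^n(1-\rho_l)\,\omega(y_l),
\]
where $l$ runs over all coordinates. Each $\beta\in\{0,1\}^p$ gives a feasible $y^\beta$, with $y_i=\beta_i$ and $y_{ij}=\beta_i\beta_j$, at which $f=0$.

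The vector $\rho=e$ is admissible, so $(\ovl{\rm R})$ has optimal value $0$. Its optimal set $Z$ contains a point over each $y^\beta$. The optimal set of a convex quadratic program is the intersection of its feasible polyhedron with an affine subspace. So $Z$ is described by equations and the $\mu$ inequalities of $(\ovl{\rm R})$.

For $\alpha\in\{0,1\}^p$, put
\[
L_\alpha(y)=1-\sum_i\alpha_iy_i+2\sum_{i<j}\alpha_i\alpha_jy_{ij}.
\]
We claim that $L_\alpha\ge0$ on $Z$. Expansion shows that, on $\ker E$,
\[
2(y_iy_j-y_{ij})=2\omega(y_{ij})+2\omega(y'_{ij})-\omega(y''_{ij})-\omega(y_i)-\omega(y_j).
\]
Hence there is a vector $\delta\in\mathbb R^n$ with
\[
\Big(1-\sum_i\alpha_iy_i\Big)^2=L_\alpha(y)+\sum_l\delta_l\,\omega(y_l)\qquad\text{on }\ker E.
\]
The terms of degree two show that $\dg(\delta)$ is positive semidefinite on $\ker E$. For $\epsilon>0$, the matrix $\dg(\delta+\epsilon e)$ is therefore positive definite on $\ker E$. By Finsler's lemma, $E^TE+\theta\,\dg(\delta+\epsilon e)\succeq0$ for all small $\theta>0$. So $\rho=e-\theta(\delta+\epsilon e)$ is admissible for small $\theta$. Since $\omega\ge-1/4$, every point of $Z$ satisfies
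\[
0\ge f_\rho(x,y)\ge-\theta\big(L_\alpha(y)+\epsilon n/4\big).
\]
Dividing by $\theta$ and letting $\epsilon\to0$ proves the claim.

By the affine Farkas lemma, $L_\alpha$ equals on $Z$ a nonnegative combination of the constant $1$ and the $\mu$ slacks. Evaluate this at a fixed point of $Z$ over each $y^\beta$. It follows that the matrix with entries $L_\alpha(y^\beta)=(1-\alpha^T\beta)^2$ is a sum of $\mu+1$ nonnegative matrices of rank at most one. Their supports are product sets that avoid the pairs with $\alpha^T\beta=1$ and cover the $3^p$ pairs with $\alpha^T\beta=0$. Therefore $(\mu+1)2^p\ge3^p$.
\end{proof}

\section{Concluding remarks}

For rational data, polynomially many linear constraints can retain the whole strength of a fixed perspective reformulation throughout the branch-and-bound tree, and can exceed it. The reason is that an exact formulation only has to preserve optimal solutions of bounded bit length. A fixed sequence of Euclidean steps captures all of these at once.

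Our results concern size and tightness in exact arithmetic. The coefficients have polynomial bit length but can be numerically large, and we make no claim about running times in floating-point solvers.

Three questions remain open. The first is whether the factor $\log k$ in the size of $\C_k$ can be removed. The second is whether the size in Theorem \ref{main} can be made polynomial in $n$ and $m$ alone. The third is whether one polynomial-size formulation can match the bounds obtained by re-optimizing $\rho$ at each node. Theorem \ref{lower} excludes only the route through pointwise domination.

\begin{thebibliography}{99}\small
\bibitem{AAG} M.~S. Akt\"urk, A. Atamt\"urk and S. G\"urel, A strong conic quadratic reformulation for machine-job assignment with controllable processing times, Oper. Res. Lett. 37 (2009).
\bibitem{AG} A. Atamt\"urk and A. G\'omez, Rank-one convexification for sparse regression, arXiv:1901.10334.
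\bibitem{BN} A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001).
\bibitem{B96} D. Bienstock, Computational study of a family of mixed-integer quadratic programming problems, Math. Program. 74 (1996).
\bibitem{BFMP} Y. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich, Small extended formulations for cyclic polytopes, arXiv:1401.8138.
\bibitem{BFPS} G. Braun, S. Fiorini, S. Pokutta and D. Steurer, Approximation limits of linear programs (beyond hierarchies), Math. Oper. Res. 40 (2015).
\bibitem{CS} S. Ceria and J. Soares, Convex programming for disjunctive convex optimization, Math. Program. 86 (1999).
\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H.~R. Tiwary and R. de Wolf, Linear vs. semidefinite extended formulations: exponential separation and strong lower bounds, STOC 2012.
\bibitem{FFG16} A. Frangioni, F. Furini and C. Gentile, Approximated perspective relaxations: a reformulation technique, Comput. Optim. Appl. 63 (2016).
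\bibitem{FFG17} A. Frangioni, F. Furini and C. Gentile, Improving the approximated projected perspective reformulation by dual information, Oper. Res. Lett. 45 (2017).
\bibitem{FG06} A. Frangioni and C. Gentile, Perspective cuts for a class of convex 0--1 mixed integer programs, Math. Program. 106 (2006).
\bibitem{FG07} A. Frangioni and C. Gentile, SDP diagonalizations and perspective cuts for a class of nonseparable MIQP, Oper. Res. Lett. 35 (2007).
\bibitem{FGGP} A. Frangioni, C. Gentile, E. Grande and A. Pacifici, Projected perspective reformulations with applications in design problems, Oper. Res. 59 (2011).
\bibitem{FGH} A. Frangioni, C. Gentile and J. Hungerford, Decompositions of semidefinite matrices and the perspective reformulation of nonseparable quadratic programs, Math. Oper. Res. 45 (2020).
\bibitem{GL} O. G\"unl\"uk and J. Linderoth, Perspective reformulations of mixed integer nonlinear programs with indicator variables, Math. Program. 124 (2010).
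\bibitem{HGA} S. Han, A. G\'omez and A. Atamt\"urk, $2\times2$-convexifications for convex quadratic optimization with indicator variables, arXiv:2004.07448.
\bibitem{KP} V. Kaibel and K. Pashkovich, Constructing extended formulations from reflection relations, arXiv:1011.3597.
\bibitem{KW} V. Kaibel and S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, arXiv:1307.3543.
\bibitem{K} B. Kocuk, Rational polyhedral outer-approximations of the second-order cone, arXiv:1912.00256.
\bibitem{RW} R.~T. Rockafellar and R.~J-B Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{S71} A. Sch\"onhage, Schnelle Berechnung von Kettenbruchentwicklungen, Acta Inform. 1 (1971).
\bibitem{SM} R.~A. Stubbs and S. Mehrotra, A branch-and-cut method for 0--1 mixed convex programming, Math. Program. 86 (1999).
\bibitem{VAN} J.~P. Vielma, S. Ahmed and G.~L. Nemhauser, A lifted linear programming branch-and-bound algorithm for mixed-integer conic quadratic programs, INFORMS J. Comput. 20 (2008).
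\bibitem{WAGK} L. Wei, A. Atamt\"urk, A. G\'omez and S. K\"u\c{c}\"ukyavuz, On the convex hull of convex quadratic optimization problems with indicators, arXiv:2201.00387.
\bibitem{WSLZ} B. Wu, X. Sun, D. Li and X. Zheng, Tight MIQP reformulations for semi-continuous quadratic programming: lift-and-convexification approach, arXiv:1507.05708.
\bibitem{ZSL} X. Zheng, X. Sun and D. Li, Improving the performance of MIQP solvers for quadratic programs with cardinality and minimum threshold constraints: a semidefinite program approach, INFORMS J. Comput. 26 (2014).
\end{thebibliography}

\end{document}
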